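\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FS}{\textup{FS}}
\newcommand{\MH}{\textup{MH}}
\DeclareMathOperator{\aDim}{aDim}
\DeclareMathOperator{\odim}{odim}
\DeclareMathOperator{\oDim}{oDim}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\sgn}{sgn}

\title{How Many Oblivious Trailing Heads Does It Take\\ to Match One Adaptive Head?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cruz, Glashausser, and Lutz (2026) used a $p$-biased random sequence to construct a sequence on which a finite-state gambler with one adaptive trailing head outperforms any fixed number of oblivious trailing heads. We ask how many oblivious heads it takes to catch up. We give oblivious gamblers a clock, arbitrary computable rules, $O(h(n))$ trailing heads, and $O(m(n))$ bits of memory at step $n$. For every computable $p\in(0,1)$, and under mild regularity assumptions on $h$ and $m$, we prove a dichotomy: on this sequence such gamblers either match the adaptive gambler's dimension or gain nothing over finite-state gamblers with no trailing heads. A series test on the product $hm$ decides which case holds. The threshold is $hm\asymp\sqrt{n/\log\log n}$ for dimension and $hm\asymp\sqrt{n\log\log n}$ for strong dimension. Over all sequences, the threshold is $hm\asymp n$ when $m\asymp n^\theta$ with $0\le\theta<1$. That budget suffices to simulate every adaptive finite-state gambler exactly, while a single sequence has adaptive two-head strong predimension $0$ and oblivious dimension $1$ for every budget with $hm=o(n)$.
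\end{abstract}

\section{Introduction}

Finite-state dimension~\cite{DLLM04} and its strong variant~\cite{AHLM07} measure how quickly a finite automaton can make money by betting on the bits of a sequence. Huang, Li, Lutz, and Lutz~\cite{HLLL} gave the automaton \emph{trailing heads}, which reread earlier bits while a \emph{leading head} reads new ones. Their heads are \emph{oblivious}, meaning that their movements ignore the data. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} allowed \emph{adaptive} movements and showed that these can help for each fixed number of heads.

Cruz, Glashausser, and Lutz~\cite{CGL} then showed that one adaptive trailing head can be better than any fixed number of oblivious ones. They defined a map $F$ on binary sequences and considered $S=F(R)$, where $R$ is Martin-L\"of random with computable bias $p\in(0,1)$. Writing $H$ for the binary entropy of $p$, they proved
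\begin{equation}\label{eq:cgl}
\aDim^{(2)}_{\FS}(S)\le\frac H2,\qquad\text{and, for irrational $p$,}\qquad \odim^{\MH}_{\FS}(S)\ge\frac{(1+p)H}{2}.
\end{equation}
Their lower bound rests on the fact that finite-state oblivious heads have rational speeds, so that none can keep pace with a head of speed $p$.

If no fixed number of oblivious heads is enough, then how many are? To answer this, we let the number of heads grow as $O(h(n))$ and the memory as $O(m(n))$ bits. We also let the gambler consult a clock and follow any computable schedule, so that irrational speeds are available. This defines a dimension $\odim^{h,m}$ and a strong dimension $\oDim^{h,m}$. We assume that $h$ and $m$ are computable and nondecreasing and grow by a bounded factor when $n$ doubles. Our main theorem determines both dimensions of $S$ whenever $m$ is either $O(\log n)$ or $\Omega(\log n)$. In particular, it gives the following values.
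\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
$h(n)m(n)$ & $\odim^{h,m}(S)$ & $\oDim^{h,m}(S)$\\ \hline
$o\big(\sqrt{n/\log\log n}\big)$ & $(1+p)H/2$ & $(1+p)H/2$\\
$\Omega\big(\sqrt{n/\log\log n}\big)$ and $o\big(\sqrt{n\log\log n}\big)$ & $H/2$ & $(1+p)H/2$\\
$\Omega\big(\sqrt{n\log\log n}\big)$ & $H/2$ & $H/2$
\end{tabular}
\end{center}

This goes beyond~\eqref{eq:cgl} in three ways. First, it determines the price of obliviousness on $S$ up to a constant factor, and it shows that heads and bits of memory are interchangeable. Second, it gives exact values. We show that $(1+p)H/2$ is the ordinary finite-state dimension of $S$, so below the threshold the extra resources do not lower the dimension at all. Third, it holds for rational $p$ as well. The adaptive head owes its advantage to its random fluctuations, whatever its average speed. The two thresholds are the scales in the laws of the iterated logarithm of Chung~\cite{Chung} and Khinchin~\cite{Khinchin}.

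We also answer the question in the worst case. For $m\asymp n^\theta$ with $0\le\theta<1$, and for $m\asymp\log n$, we simulate every adaptive finite-state gambler with $O(n/m)$ oblivious heads. Conversely, we construct one sequence $Y$ such that
\[\aDim^{(2)}_{\FS}(Y)=0\qquad\text{and}\qquad\odim^{h,m}(Y)=1\quad\text{whenever }hm=o(n).\]

The cost of obliviousness has been studied for Turing machines~\cite{PF79}, multi-head automata~\cite{Holzer}, and branching programs~\cite{BM11}, where the resources and tasks differ from ours. We borrow several techniques. Our upper bounds use staggered passes and a buffer, an idea familiar from broadcast video. Our lower bounds cut a computation into blocks and sum over the state at the start of each block, as in Borodin and Cook~\cite{BC82}. The lower bounds of~\cite{HLLL,CGLL,CGL} isolate a long interval that the heads miss. Our heads may cross the relevant region many times, so we must use short blocks, and the bets on these blocks can depend on one another cyclically. We handle this by coloring a dependency graph, as in Janson~\cite{Janson}.

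Sections~\ref{sec:prelim} and~\ref{sec:model} give preliminaries and define the gamblers, and Section~\ref{sec:seq} recalls the sequences. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds for these sequences. Section~\ref{sec:worst} treats the worst case, and Section~\ref{sec:main} states and discusses the main theorem.

\section{Randomness Preliminaries}\label{sec:prelim}

Let $[i:j]=\{i,\ldots,j-1\}$ and $X[i:j]=X[i]\cdots X[j-1]$. Logarithms have base $2$. Throughout, $p\in(0,1)$ is computable and $H=-p\log p-(1-p)\log(1-p)$. The measure $\mu_p$ makes the bits of $R\in\{0,1\}^\omega$ independent, each equal to $1$ with probability $p$. Probabilities concerning $R$ refer to $\mu_p$ unless we say otherwise. We write $a_n$ for the number of ones in $R[0:n]$, and $Z_n=a_n-pn$.

\subsection{Martin-L\"of Randomness}

Let $R$ be $\mu_p$-Martin-L\"of random, and let $E_0,E_1,\ldots$ be uniformly computably enumerable open sets. We use two standard facts; see~\cite{DH10}.
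\begin{itemize}
\item[(R1)] If $\sum_k\Pr[E_k]<\infty$, then $R$ lies in only finitely many $E_k$.
\item[(R2)] If almost every sequence lies in infinitely many $E_k$, then so does $R$.
\end{itemize}
We apply these only to events defined by decidable conditions on a finite prefix and strict inequalities between computable reals. Such events are computably enumerable. By (R1),
\begin{equation}\label{eq:typical}
|Z_n|=O\big(\sqrt{n\log n}\big),\quad\text{and every run of zeros in $R[0:n]$ has length }O(\log n).
\end{equation}
For every computable probability measure $\nu$, the ratio $\nu/\mu_p$ is a computable $\mu_p$-martingale and is therefore bounded on the prefixes of $R$. Thus
\begin{equation}\label{eq:nu}
-\log\nu(R[0:n])\ge Hn-o(n).
\end{equation}

\subsection{Random Walks}

Hoeffding's maximal inequality states that $\Pr[\max_{n\le N}|Z_n|>x]\le2\exp(-2x^2/N)$. By the de Moivre--Laplace theorem, there is a constant $c_p$ with
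\begin{equation}\label{eq:local}
\Pr[a_n=x]\le c_p/\sqrt{n+1}\qquad\text{for all $n$ and $x$},
\end{equation}
and for each fixed $B$ we have $\Pr[a_n=x]=\Omega(1/\sqrt n)$ uniformly over integers $x$ with $|x-pn|\le B\sqrt n$.

The Kochen--Stone lemma~\cite{KS64} states that if $\sum_k\Pr[E_k]=\infty$, then infinitely many $E_k$ occur with probability at least
\[\limsup_{n\to\infty}\Big(\sum_{k\le n}\Pr[E_k]\Big)^2\Big/\sum_{j,k\le n}\Pr[E_j\cap E_k].\]
The Hewitt--Savage law states that an event invariant under finite permutations of the bits has probability $0$ or $1$. We also need a standard small-ball estimate.

\begin{lemma}\label{lem:ball}
For all sufficiently large $w$ and all $N$, $\Pr[\max_{n\le N}|Z_n|<w]\ge\exp(-2-20N/w^2)$.
\end{lemma}
\begin{proof}
Let $T=\lfloor w^2/12\rfloor$. Kolmogorov's inequality gives $\Pr[\max_{n\le T}|Z_n|\ge w/2]\le1/12$. By the central limit theorem, each of $Z_T\ge0$ and $Z_T\le0$ has probability at least $1/3$. So from any point of $(-w/2,w/2)$, with probability at least $1/4$ the walk stays in $(-w,w)$ for $T$ steps and ends in $(-w/2,w/2)$. Iterating gives the lower bound $4^{-\lceil N/T\rceil}$.
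\end{proof}

\section{Multi-Head Dimensions with a Budget}\label{sec:model}

\subsection{Gamblers}

In step $t\in\N$, a gambler on a sequence $X$ first bets a rational probability distribution on $X[t]$. It then reads $X[t]$ with its leading head, reads one bit with each active trailing head, and updates its state. Every trailing head starts at position $0$ and advances by $0$ or $1$ in each step.

An \emph{adaptive finite-state gambler}~\cite{CGLL} has finitely many heads, all active, and finitely many states. Its bet is a function of its state. Its next state and its head movements are functions of its state and the bits read. It is \emph{oblivious} if the head positions do not depend on $X$.

A \emph{budget} is a pair of computable nondecreasing functions $h,m:\N\to\Z^+$ with $h(2n)=O(h(n))$ and $m(2n)=O(m(n))$. An \emph{oblivious $(h,m)$-gambler} is given by the following computable data.
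\begin{itemize}
\item A schedule $(i,t)\mapsto\pi_i(t)$ of positions for trailing heads $i=1,2,\ldots$, and a nondecreasing function $h_G=O(h)$. Heads $1,\ldots,h_G(t)$ are active in step $t$.
\item A function $m_G=O(m)$ and an initial state. The state in step $t$ is a string of $m_G(t)$ bits.
\item A betting function of $t$ and the state, and a transition function of $t$, the state, and the bits read.
\end{itemize}
Thus a head is charged from the time it starts reading, and memory is charged when it is carried between steps. Every oblivious finite-state gambler is an oblivious $(1,1)$-gambler.

\subsection{Dimensions}

If $G$ assigns probability $\beta_s$ to the actual bit $X[s]$, then its \emph{loss} after $t$ steps is
\[\ell_G(t)=\sum_{s<t}\log(1/\beta_s).\]
With initial capital $1$, its martingale has value $2^{t-\ell_G(t)}$ and its $\sigma$-gale has value $2^{\sigma t-\ell_G(t)}$. The usual definitions by success and strong success of gales therefore take the form
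\[\odim^{h,m}(X)=\inf_G\liminf_{t\to\infty}\frac{\ell_G(t)}t,\qquad\oDim^{h,m}(X)=\inf_G\limsup_{t\to\infty}\frac{\ell_G(t)}t,\]
where $G$ ranges over oblivious $(h,m)$-gamblers. The same formulas give $\odim^{\MH}_{\FS}$ and $\oDim^{\MH}_{\FS}$ for oblivious finite-state gamblers, and $\dim_{\FS}$ and $\Dim_{\FS}$ for finite-state gamblers without trailing heads. The second formula gives $\aDim^{(2)}_{\FS}$ for adaptive finite-state gamblers with one trailing head.

For a budget $(h,m)$, we write
\[W(n)=h(n)m(n)\qquad\text{and}\qquad\rho_k=W(2^k)^2/2^k.\]

\section{The Family of Sequences}\label{sec:seq}

The sequence $S=F(R)$ of~\cite{CGL} is given by
\[S[2n]=R[n],\qquad S[2n+1]=R[a_n].\]
We call steps $2n$ and $2n+1$ \emph{round} $n$, and we call an index $x$ of $R$ a \emph{cell}. Let $\tau_x$ be the least $n$ with $a_n=x$. The \emph{first copy} of cell $x$ is at position $2\tau_x+1$. In Sections~\ref{sec:seq}--\ref{sec:lb}, $R$ is $\mu_p$-Martin-L\"of random, except in statements about probabilities.

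\begin{lemma}\label{lem:basic}
Every gambler of the above kinds loses at least $Hn-o(n)$ on the even-indexed bits of $S[0:2n]$. Moreover, $\Dim_{\FS}(S)\le(1+p)H/2$.
\end{lemma}
\begin{proof}
The string $S[0:2n]$ is computable from $R[0:n]$. The bets on even-indexed bits therefore define a computable measure on $R$, and~\eqref{eq:nu} applies.

For the second claim, note that if $R[n-1]=0$, then $S[2n+1]=S[2n-1]$, and otherwise $S[2n+1]$ is a first copy. A finite-state gambler can stake everything on each repeated bit, and bet with a rational bias $\tilde p$ on the other bits. In $n$ rounds those other bits spell $R[0:n]$ and $R[0:a_{n-1}+1]$. By~\eqref{eq:typical}, the loss is $(1+p)\tilde Hn+o(n)$, where $\tilde H=-p\log\tilde p-(1-p)\log(1-\tilde p)$. Now let $\tilde p\to p$.
\end{proof}

Consequently, for every budget,
\begin{equation}\label{eq:range}
H/2\le\odim^{h,m}(S)\le\oDim^{h,m}(S)\le(1+p)H/2.
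\end{equation}
Together with~\eqref{eq:cgl}, the lemma also gives $\aDim^{(2)}_{\FS}(S)=H/2$.

\section{Upper Bounds on Oblivious Dimensions}\label{sec:ub}

The adaptive gambler of~\cite{CGL} follows position $2a_n$, which is near $pt$ at step $t$. We send a convoy of about $h$ oblivious heads along the line $pt$, spaced about $m$ apart. Every position within about $hm$ of the line is then reread every $O(m)$ steps, and the memory can hold a bit from the time it is reread until it is needed.

\begin{theorem}\label{thm:ub}
Let $(h,m)$ be a budget with $m=O(\log n)$ or $m=\Omega(\log n)$.
\begin{enumerate}
\item If $\sum_k\exp(-c/\rho_k)=\infty$ for some $c>0$, then $\odim^{h,m}(S)\le H/2$.
\item If $\sum_k\exp(-C\rho_k)<\infty$ for some $C>0$, then $\oDim^{h,m}(S)\le H/2$.
\end{enumerate}
\end{theorem}

Let $V(n)=\min\{W(n),n^{2/3}\}$. In the two lemmas below we may assume $m(t)\le\lceil t^{2/3}\rceil$ for $t\ge1$, since imposing this cap changes neither $V$ nor the hypothesis on $m$.

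\begin{lemma}\label{lem:sweep}
For every $B$, there are a constant $C_0$ and a schedule with $O(h)$ active heads such that the following holds for all large $t$. Every position $y$ with $|y-pt|\le BV(t)$ is scanned by an active head in some step of $[t-C_0m(t),t]$, and is within $O(m(t))$ of an even position scanned by an active head in step $t$.
\end{lemma}
\begin{proof}
Let $\tilde m$ interpolate $m$ linearly between $0$ and successive powers of $2$. Then $\tilde m=\Theta(m)$, and for some $\kappa\ge1$ we have $0\le\tilde m(t+1)-\tilde m(t)\le\kappa\tilde m(t)/t$ for all $t\ge1$. Choose a rational $\eta>0$ with $\kappa\eta<\min\{p,1-p\}$. For $j\in\Z$, let
\[y_j(t)=pt+\sgn(j)\min\{|j|\tilde m(t),\eta t\}.\]
The minimum increases by at most $\kappa\eta$ per step, so the increments of $y_j$ lie in $[p-\kappa\eta,p+\kappa\eta]\subseteq(0,1)$. Hence $\lfloor y_j\rfloor$ and $\max\{0,\lfloor y_j\rfloor-1\}$ are legal head trajectories, and one of them is always at an even position. They are computable, since either $p$ is rational or $y_j(t)$ is irrational for all $t\ge1$. Activate these two heads once $|j|\le Ah(t)$, where $A$ is a large integer.

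At step $t$, the active heads are at most $\tilde m(t)+1$ apart, and up to rounding they span the interval of radius $\min\{Ah(t)\tilde m(t),\eta t\}$ around $pt$. This proves the second claim.

For the first, choose an integer $C_0$ with $(p-\kappa\eta)C_0m(t)\ge\tilde m(t)+3$ for all $t$, and let $t'=t-C_0m(t)$. For large $t$ we have $t'\ge t/2$ and $|y-pt'|=O(V(t))$. So if $A$ is large enough, $y$ lies in the span at step $t'$. Some active head is then in $[y-\tilde m(t)-1,y]$, and it reaches $y$ by step $t$.
\end{proof}

Suppose that a gambler wants to follow a nondecreasing position $z(t)$ satisfying $z(t)-z(t')\le t-t'+1$ for $t'\le t$, and that it knows the increments of $z$. It can keep a \emph{look-ahead table} with entries for positions $z(t),\ldots,z(t)+M(t)$, where $M$ is nondecreasing. It shifts the table whenever $z$ advances. In each step, it uses an estimate of $z(t)$ to enter the scanned bits that fall within the table.

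\begin{observation}\label{obs:table}
Suppose that an active head scans position $z(t)$ in a step $t'\le t$ with $t-t'+1\le M(t')$, and that the estimates are correct in steps $t',\ldots,t$. Then the entry for $z(t)$ is correct in step $t$.
\end{observation}

\begin{lemma}\label{lem:guess}
For every $B$, an oblivious $(h,m)$-gambler can compute in step $2n$ a guess for $S[2n+1]$ that is correct for all sufficiently large $n$ satisfying $V(n)\ge n^{1/3}$ and $|Z_n|\le BV(n)$.
\end{lemma}
\begin{proof}
Let $z(t)=2a_{\lfloor t/2\rfloor}$, so that $S[2n+1]=S[z(2n)]$. The increments of $z$ are determined by the last even-indexed bit. Use the schedule of Lemma~\ref{lem:sweep} with constant $2B+1$, and a look-ahead table whose length is a large multiple of $m$. By Observation~\ref{obs:table}, it suffices to determine $z(s)$ in each step $s\in[2n-C_0m(2n),2n]$. If $m=\Omega(\log n)$, a counter does this.

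Suppose instead that $m=O(\log n)$. We then recover $z(s)$ by pattern matching. Let $\lambda=\lceil\log s\rceil$ and $j=\lfloor s/2\rfloor$. Add heads that lag behind the leading head by $1,2,\ldots,\min\{h(s),\lambda^5\}$. In the steps under consideration, $h(s)\ge\lambda^5$ because $V(n)\ge n^{1/3}$. By~\eqref{eq:typical}, these heads see the last $\lambda^3$ rounds $i<j$ with $R[i]=1$. As in Algorithm~1 of~\cite{CGL}, the odd-indexed bits of those rounds spell $R[a_j-\lambda^3:a_j]$.

Let $P_s$ be the set of $x$ such that an active convoy head scans $2x$ in step $s$. This set does not depend on $R$. Fix an integer $C_1$ with $\max\{p,1-p\}^{C_1}\le1/16$. Say that an integer $b\in[\lambda^3,s]$ \emph{matches} if $P_s\cap[b-\lambda^3:b]$ has at least $C_1\lambda$ elements, and every such element $x$ satisfies $R[x]=R[x+a_j-b]$. The gambler sees both sides of these equations, and it estimates $z(s)$ as twice the least matching $b$, if there is one.

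The value $a_j$ matches. Indeed, all positions in $[2a_j-2\lambda^3,2a_j]$ are within $2BV(n)+O(\lambda^3)\le(2B+1)V(s)$ of $ps$, so Lemma~\ref{lem:sweep} gives $\Omega(\lambda^2)$ elements of $P_s$ in $[a_j-\lambda^3:a_j]$.

No other value matches when $s$ is large. Fix distinct $b,b'\in[\lambda^3,s]$ with $|P_s\cap[b-\lambda^3:b]|\ge C_1\lambda$, and consider the equations $R[x]=R[x+b'-b]$ for $x$ in this set. The larger indices in these equations are distinct. Revealing the bits in order shows that all the equations hold with probability at most $16^{-\lambda}\le s^{-4}$. There are at most $s^2$ pairs $(b,b')$, so (R1) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Fix a small rational $\eps>0$. The gambler bets with bias $\tilde p$ on even-indexed bits, and puts probability $1-\eps$ on its guess at odd-indexed bits. If at most $\eps n$ of the first $n$ guesses are wrong, then
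\[\ell_G(2n)\le\Big(\tilde H+\log\frac1{1-\eps}+\eps\log\frac1\eps\Big)n+o(n).\]
Each step has bounded loss, and we may let $\eps\to0$ and $\tilde p\to p$. So it suffices to bound the number of wrong guesses in this way for infinitely many $n$ in part~1, and for all large $n$ in part~2.

For part 2, the hypothesis implies $\rho_k\to\infty$, so $V(n)\ge n^{1/3}$ for large $n$. Take an integer $B\ge\sqrt C$. Then
\[\Pr\Big[\max_{n\le2^{k+1}}|Z_n|>BV(2^k)\Big]\le2\exp\big(-B^2\min\{\rho_k,2^{k/3}\}\big),\]
which is summable. By (R1) and Lemma~\ref{lem:guess}, only finitely many guesses are wrong.

For part 1, take integers $r$ and $B$ with $2^{-r}\le\eps$ and $B^2\ge20/c$. We consider only large $k$ with $W(2^k)\ge2^{2k/5}$, since the other terms of the series have a finite sum. Let $n_k=2^{k-r}$ and $w_k=B\min\{W(2^k),2^{k/2}\}$, and let $E_k$ be the event that $|Z_n|<w_k$ for all $n\in[n_k,2^k]$. Lemma~\ref{lem:ball} gives $\Pr[E_k]=\Omega(\exp(-c/\rho_k))$, so $\sum_k\Pr[E_k]=\infty$.

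Let $j<k-r$. Given $R[0:2^j]$, each value of $a_{n_k}$ has probability $O(1/\sqrt{n_k})$ by~\eqref{eq:local}. Each value compatible with $E_k$ has unconditional probability $\Omega(1/\sqrt{n_k})$, because $w_k=O(\sqrt{n_k})$. The Markov property at time $n_k$ now gives $\Pr[E_j\cap E_k]=O(\Pr[E_j]\Pr[E_k])$. The pairs with $|j-k|\le r$ contribute at most $(2r+1)\sum_k\Pr[E_k]$ to the denominator in the Kochen--Stone lemma. So infinitely many $E_k$ occur with positive probability. A finite permutation of the bits affects only finitely many $E_k$, so this probability is $1$. By (R2), $R$ lies in infinitely many $E_k$.

For such $k$ and all $n\in[n_k,2^k]$, we have $V(n)\ge n^{1/3}$ and $|Z_n|\le B'V(n)$, where $B'$ is independent of $k$. By Lemma~\ref{lem:guess} with constant $B'$, at most $n_k\le\eps2^k$ of the first $2^k$ guesses are wrong.
\end{proof}

\section{Lower Bounds on Oblivious Dimensions}\label{sec:lb}

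We now prove the converse, with no additional assumption on $m$.

\begin{theorem}\label{thm:lb}
Let $(h,m)$ be a budget.
\begin{enumerate}
\item If $\sum_k\exp(-c/\rho_k)<\infty$ for every $c>0$, then $\odim^{h,m}(S)\ge(1+p)H/2$.
\item If $\sum_k\exp(-C\rho_k)=\infty$ for every $C>0$, then $\oDim^{h,m}(S)\ge(1+p)H/2$.
\end{enumerate}
\end{theorem}

Fix an oblivious $(h,m)$-gambler $G$. Multiplying $h$ and $m$ by constants does not affect the hypotheses, so we assume $h_G\le h$ and $m_G\le m$. We examine the first $N=2^k$ rounds, and we abbreviate $h(2N)$ and $m(2N)$ to $h$ and $m$. Let $L=Km$, where $K$ is an integer constant to be chosen, and divide the cells into \emph{blocks} $[iL:(i+1)L]$. Note that $hL=O(W(N))$.

A \emph{hit} in round $n<N$ consists of a step of that round and an active trailing head that, in this step, scans $2x$ or $2x+1$ for a cell $x$ in the same block as $a_n$. We then call $x$ \emph{exposed}. Let $U_N$ be the number of exposed cells, and let $A_n$ be the number of hits in round $n$. Since the schedule is oblivious, there are functions $f_n\ge0$, independent of $R$, such that
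\begin{equation}\label{eq:hits}
A_n=f_n(a_n)\qquad\text{and}\qquad\sum_xf_n(x)\le2hL.
\end{equation}
We first show that $G$ gains little unless many cells are exposed. We then estimate how often that happens.

\subsection{Few Exposed Cells Force a Large Loss}

Let $b_x$ be the probability that $G$ assigns to the actual bit at the first copy of cell $x$.

\begin{lemma}\label{lem:interval}
For every rational $\eta>0$, there are an integer $K$ and a rational $\delta>0$ with the following property. Let $N=2^k$ be sufficiently large, with $W(N)\le N^{2/3}$, and let $J=[u:v]\subseteq[0:N]$ be a union of blocks. Then with probability at most $2/N$, all of the following hold:
\begin{enumerate}
\item[(i)] $a_v<u$ and $v\le a_N$;
\item[(ii)] $R[v:N]$ has no run of $k^2$ zeros;
\item[(iii)] $|Z_v-Z_u|<N^{2/3}$;
\item[(iv)] at most $\delta N$ cells of $J$ are exposed;
\item[(v)] $\sum_{x\in J}\log(1/b_x)<H|J|-4\eta N$.
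\end{enumerate}
\end{lemma}
\begin{proof}
We condition in two stages, and then separate the blocks by a coloring.

\emph{First conditioning.} Fix the bits of $R[0:N]$ outside $J$ and the number of ones in $R[J]$. This fixes $a_n$ for $n\le u$ and for $v\le n\le N$. It therefore determines whether (i)--(iii) hold, and we assume that they do. For $u\le x\le v$, we then have $v<\tau_x\le N$, and $\tau_x$ is fixed.

The \emph{period} of a block $I=[y:y+L]\subseteq J$ is the set $[\tau_y:\tau_{y+L}]$ of rounds $n$ with $a_n\in I$. The periods are fixed, so the exposed cells of $J$ are fixed, and we assume (iv). At this stage $R[J]$ is uniform on $\binom{|J|}{a_v-a_u}\ge2^{H|J|-o(N)}$ strings, by (iii).

\emph{Second conditioning.} Mark the endpoints of the blocks of $J$, and mark $x$ and $x+1$ for each exposed $x\in J$. Fix $a_j$ at every mark $j$. There are at most $M=\lfloor(1/K+2\delta)N\rfloor+1$ marks, so there are at most $\binom{N+M}M$ possible outcomes. Choose $K\ge1/\eta$ large enough and $\delta$ small enough that this is at most $2^{\eta N}$ for large $N$.

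Given the outcome, $R[J]$ is uniform on a product $\Omega=\prod_I\Omega_I$, where $\Omega_I$ is the set of contents of block $I$ that are consistent with the marks. The probability of an outcome with $|\Omega|<2^{H|J|-2\eta N}$ is at most $2^{-\eta N+o(N)}\le1/N$. We assume from now on that $|\Omega|\ge2^{H|J|-2\eta N}$.

\emph{Coloring.} For distinct blocks $I,I'\subseteq J$, draw an arc from $I$ to $I'$ if, during the period of $I$, an active head scans $2j$ or $2j+1$ for some $j\in I'$. This graph is fixed. By (ii), a period has at most $Lk^2$ rounds, so the outdegrees are at most $D=2hLk^2=O(N^{2/3}k^2)$. Every subgraph has a vertex of total degree at most $2D$. Hence the blocks can be colored with $2D+1$ colors so that each arc joins different colors.

Let $I_1,\ldots,I_d$ be one color class, from left to right, and fix the contents of all blocks outside it. Consider a position $2j$ or $2j+1$ that is read during the period of $I_i$.
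\begin{itemize}
\item If $j<u$, both bits are fixed.
\item If $j\in J$, the bits are $R[j]$ and $R[a_j]$, and $a_j<u$. They are determined by the marks and the content of the block containing $j$. If that block is not $I_i$, it has another color, so the bits are fixed. If it is $I_i$, then $j$ is exposed. The marks at $j$ and $j+1$ then fix $R[j]$ and $a_j$, so the bits are again fixed.
\item If $j\ge v$, then $R[j]$ and $a_j$ are fixed. If position $2j+1$ is read before the bet on the first copy of a cell $x\in I_i$, then $j<\tau_x$, and so $a_j<x$.
\end{itemize}

Suppose that we start $G$ in an arbitrary state $q$ at the beginning of the period of $I_i$. By these three cases, its bet on the first copy of $x\in I_i$ depends only on $q$, the contents $w_1,\ldots,w_{i-1}$ of $I_1,\ldots,I_{i-1}$, and the bits of $I_i$ to the left of $x$. The product $P_{i,q}(w_i\mid w_1,\ldots,w_{i-1})$ of the probabilities it assigns to these first copies therefore has sum at most $1$ over $w_i\in\Omega_{I_i}$.

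In the actual run, $\prod_{x\in I_i}b_x\le\sum_qP_{i,q}(w_i\mid w_1,\ldots,w_{i-1})$, and there are at most $2^m$ states $q$. Summing over $w_d,\ldots,w_1$ in that order gives
\[\E\Bigg[\prod_{i=1}^d\Big(2^{-m}|\Omega_{I_i}|\prod_{x\in I_i}b_x\Big)\Bigg]\le1.\]
This remains true after averaging over the blocks outside the class. There are at most $N$ color classes. By Markov's inequality, with probability at least $1-1/N$ the displayed product is at most $N^2$ for every class. In that case,
\[\sum_{x\in J}\log(1/b_x)\ge\log|\Omega|-\frac{m|J|}L-2k(2D+1)\ge H|J|-3\eta N-o(N),\]
so (v) fails.
\end{proof}

\begin{lemma}\label{lem:loss}
For every rational $\eps\in(0,1)$, there are $K$ and $\delta$ such that the following holds for all sufficiently large $N=2^k$. If $W(N)\le N^{2/3}$ and $U_N\le\delta N$, then
\[\ell_G(2n)\ge(1+p)Hn-6\eps N\qquad\text{for all }n\le N.\]
\end{lemma}
\begin{proof}
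Choose a positive rational $\gamma\le(1-p)\eps$, and apply Lemma~\ref{lem:interval} with $\eta=\eps\gamma/8$. Cut $[0:N]$ into intervals of $\lfloor\gamma N/L\rfloor$ blocks each, discarding the remainder. Since $L=o(N)$, there are at most $2/\gamma$ intervals. By (R1), for large $N$ none of them satisfies all of (i)--(v).

Let $J=[u:v]$ be one of these intervals that is contained in $[\eps N,pn-\eps N]$. By~\eqref{eq:typical}, we have $v\le a_n$ and $a_v\le pu+p\gamma N+o(N)<u$, and conditions (ii) and (iii) hold. Condition (iv) holds by assumption. So (v) fails for $J$.

These intervals have total length at least $pn-4\eps N$, and the first copies of their cells occur before round $n$. The loss on odd-indexed bits is thus at least
\[H(pn-4\eps N)-(2/\gamma)4\eta N\ge pHn-5\eps N.\]
Lemma~\ref{lem:basic} supplies a further $Hn-o(N)$ from the even-indexed bits.
\end{proof}

\subsection{The Number of Exposed Cells}

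Fix $K$ and $\delta$. The next two lemmas hold for every oblivious schedule, since they use only~\eqref{eq:hits}. The first applies the moment argument of Khas'minskii~\cite{Khas}.

\begin{lemma}\label{lem:rare}
There is $c>0$ such that $\Pr[U_N>\delta N]\le2\exp(-c/\rho_k)$ for all $N=2^k$.
\end{lemma}
\begin{proof}
Let $T=\lceil(16c_phL/\delta)^2\rceil$ and $\alpha=\delta T/4$. Divide the $N$ rounds into $\lceil N/T\rceil$ epochs of length at most $T$. If $n$ lies in an epoch $Q$, then~\eqref{eq:local} and~\eqref{eq:hits} give
\[\E\Big[\sum_{j\in Q,\ j\ge n}A_j\ \Big|\ R[0:n]\Big]\le2hL\sum_{i<T}\frac{c_p}{\sqrt{i+1}}\le4c_phL\sqrt T\le\alpha.\]
Let $A_Q=\sum_{j\in Q}A_j$. Then $A_Q^i\le i!\sum A_{j_1}\cdots A_{j_i}$, where the sum is over $j_1\le\cdots\le j_i$ in $Q$. Applying the displayed bound $i$ times shows that, given the bits before $Q$, the expectation of $A_Q^i$ is at most $i!\,\alpha^i$. The conditional expectation of $\exp(A_Q/(2\alpha))$ is therefore at most $2$. Since $U_N\le\sum_QA_Q$,
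\[\Pr[U_N>\delta N]\le2^{\lceil N/T\rceil}\exp\big(-\delta N/(2\alpha)\big)\le2\exp(-N/T).\]
Finally, $T=O(W(N)^2)$.
\end{proof}

\begin{lemma}\label{lem:escape}
There are an integer $r\ge1$ and a constant $C$ such that, for all sufficiently large $N=2^k$ with $W(N)\le N^{2/3}$, and for every value of $R[0:2^{k-r}]$,
\[\Pr\big[U_N\le\delta N\ \big|\ R[0:2^{k-r}]\big]\ge\tfrac14\exp(-C\rho_k).\]
\end{lemma}
\begin{proof}
Choose $r\ge2$ with $2^{1-r}\le\delta/4$, let $n_0=2^{k-r}$, and fix $R[0:n_0]$. At most $2n_0+L\le\delta N/2$ cells are exposed before round $2n_0$. So it suffices to bound the probability of the event $E$ that $\sum_{2n_0\le n<N}A_n\le\delta N/2$.

Let $\Delta=2^{r+3}hL/\delta$, which is $o(N)$. Choose $\theta$ uniformly from $[0,\Delta/N]$, and draw $R[n_0:N]$ with bias $p+\theta$. Recall that $\int_0^1\binom ji q^i(1-q)^{j-i}\,dq=1/(j+1)$ for $0\le i\le j$. Under this mixture, for $n\ge2n_0$, each value of $a_n$ thus has probability at most
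\[\frac{N}{\Delta(n-n_0+1)}\le\frac{2^r}\Delta.\]
By~\eqref{eq:hits}, the sum defining $E$ has expectation at most $N\cdot2hL\cdot2^r/\Delta=\delta N/4$. Hence there is a $\theta\le\Delta/N$ for which $E$ has probability at least $1/2$ under bias $p+\theta$.

For one bit, the likelihood ratio of bias $p+\theta$ to bias $p$ has second moment $1+\theta^2/(p(1-p))$ under bias $p$. The Cauchy--Schwarz inequality gives
\[\frac14\le\Pr\big[E\mid R[0:n_0]\big]\exp\Big(\frac{N\theta^2}{p(1-p)}\Big),\]
and $N\theta^2\le\Delta^2/N=O(\rho_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix a rational $\eps\in(0,1)$, and take $K$ and $\delta$ from Lemma~\ref{lem:loss}.

In part 1, $\rho_k\to0$, so $W(N)\le N^{2/3}$ for large $N$. By Lemma~\ref{lem:rare} and (R1), $U_N\le\delta N$ for all large $N=2^k$. Choosing $N$ with $N/2<n\le N$ gives $\ell_G(2n)\ge((1+p)H-12\eps)n$ for all large $n$. Since $\ell_G$ is nondecreasing, $\liminf_t\ell_G(t)/t\ge(1+p)H/2-6\eps$.

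In part 2, take $r$ and $C$ from Lemma~\ref{lem:escape}. The terms $\exp(-C\rho_k)$ with $W(2^k)>2^{2k/3}$ have a finite sum. So the remaining terms have an infinite sum over some residue class modulo $r$. The event $U_{2^k}\le\delta2^k$ depends only on $R[0:2^k]$. Along this residue class, Lemma~\ref{lem:escape} therefore bounds its probability from below given all the earlier events. The probability that these events all fail beyond any given index is at most $\prod_k(1-\frac14\exp(-C\rho_k))=0$. By (R2), infinitely many of them hold for $R$. Lemma~\ref{lem:loss} with $n=N$ gives $\limsup_t\ell_G(t)/t\ge(1+p)H/2-3\eps$.

As $G$ and $\eps$ were arbitrary, the theorem follows.
\end{proof}

\section{Matching Bounds in the Worst Case}\label{sec:worst}

On $F(R)$, the adaptive head stays near a known line. In general it can be anywhere, and the threshold rises to $n$.

\begin{theorem}\label{thm:sim}
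Let $(h,m)$ be a budget such that either $h=\Omega(n)$, or
\[m=\Omega(\log n),\qquad m=o(n),\qquad\text{and}\qquad\sum_{s<n}\frac1{m(s)}=O(h(n)).\]
Then for every adaptive finite-state gambler, with any number of heads, there is an oblivious $(h,m)$-gambler that places the same bets on every sequence.
\end{theorem}
\begin{proof}
If $h=\Omega(n)$, heads with lags $1,\ldots,t$ display the whole prefix in step $t$. The transition function recomputes the adaptive gambler's run and stores its next state.

Otherwise, let $\Sigma(t)=\sum_{s<t}1/m(s)$, and for $j\in\N$ let $t_j$ be the least $t$ with $\Sigma(t)\ge j$. Activate a head at step $t_j$ and give it position $\max\{0,t-t_j\}$. At most $1+\Sigma(t)=O(h(t))$ heads are active in step $t$.

For each $d\in\N$, some $t_j$ lies in $(d-m(d),d]$. If $d<m(d)$ we may take $t_0=0$, and otherwise this follows from $\Sigma(d)-\Sigma(d-m(d))\ge1$. Taking $d=t-y$, we see that every position $y\le t$ is scanned in a step $t'=y+t_j\in(t-m(t),t]$. Since $m=o(n)$, we have $t'\ge t/2$ for large $t$. So $t-t'+1\le Cm(t')$ holds for all $t$, with a suitable constant $C$.

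The oblivious gambler stores the adaptive gambler's state, the positions of its trailing heads, and a look-ahead table with $M=Cm$ for each of those heads. This takes $O(m)$ bits. By Observation~\ref{obs:table} and induction on $t$, it has every bit that the adaptive gambler reads.
\end{proof}

\begin{theorem}\label{thm:hard}
There is a sequence $Y\in\{0,1\}^\omega$ such that $\aDim^{(2)}_{\FS}(Y)=0$ and $\odim^{h,m}(Y)=1$ for every budget with $h(n)m(n)=o(n)$.
\end{theorem}

The sequence $Y$ begins with a $0$, and we set $g_0=1$. For each $k\ge1$, we append a \emph{stage}
\[x_k\ 0^{\,g_k-g_{k-1}}\ 1\ 0^{\,g_k}\ 1\ w_k^{\,r_k},\]
where $g_k\in[2^k:2^{k+1}]$, $w_k\in\{0,1\}^{g_k}$, and $r_k\ge1$ is nondecreasing and unbounded. The bit $x_k$ is the complement of the bit $g_{k-1}$ positions before it. We call $w_k^{r_k}$ the \emph{body} of the stage.

\begin{lemma}\label{lem:adaptive}
Every such sequence satisfies $\aDim^{(2)}_{\FS}(Y)=0$.
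\end{lemma}
\begin{proof}
In its \emph{copy mode}, the gambler puts probability $1-\eps$ on the bit that its trailing head read in the previous step. In other modes it bets evenly. It starts in copy mode with guess $0$. The trailing head advances in every step, except as described below.

Suppose that the gambler arrives at $x_k$ in copy mode with lag $g_{k-1}-1$, as it does for $k=1$. Its guess is wrong, and it leaves copy mode. It holds the trailing head still while the leading head reads the first run of zeros, which raises the lag to $g_k-1$. It then waits for the leading head to read the $1$ that ends the second run, say at position $u$.

In step $u+1$ the trailing head is at position $u+2-g_k$, which is in the second run or equal to $u$. So the next $1$ it reads is at position $u$, in step $u+g_k-1$. The gambler waits for this and for one more step, and it returns to copy mode in step $u+g_k+1$. This is just after the first occurrence of $w_k$, so all guesses are correct until $x_{k+1}$.

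If step $t$ is in stage $k\ge2$, the loss is at most $t\log\frac1{1-\eps}+O_\eps(2^k)$, while $t\ge r_{k-1}2^{k-1}$. Let $k\to\infty$ and then $\eps\to0$.
\end{proof}

Define the \emph{gain} of a gambler on a set of steps to be $\prod_t2\beta_t$, the factor by which those steps multiply its capital.

\begin{lemma}\label{lem:stage}
Fix $r$ and an oblivious $(h,m)$-gambler $G$ with $hm=o(n)$. Fix the stages before $k$, each with at most $r$ repetitions, and let $r_k=r$. Choose $g_k$ and then $w_k$ uniformly at random. Let $\Phi\ge0$ be the logarithm of the largest gain of $G$ on an initial segment of the body of stage $k$, including the empty segment. Then $\E[\Phi]=o(2^k)$, uniformly in the earlier stages.
\end{lemma}
\begin{proof}
Stage $k$ ends by step $N=(r+3)2^{k+2}$. Let $h,m\ge1$ now denote bounds on the number of active heads and state bits up to that step, with $hm=o(2^k)$. Put $L=\lceil\sqrt{2^km/h}\,\rceil$, so that $m=o(L)$ and $hL=o(2^k)$. Consider the intervals $I=[iL:(i+1)L]$ that lie inside the body. For large $k$, each one contains $L$ distinct letters of $w_k$.

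A \emph{hit} for $I$ is a step $t\in I$ and an active head $j$ that in step $t$ scans a position of the body that precedes $I$ and is congruent modulo $g_k$ to a position of $I$. A hit requires $|t-\pi_j(t)-dg_k|<L$ for some $1\le d\le r$. For fixed $t$ and $j$, at most $2Lr$ values of $g_k$ satisfy this. So if $e_I$ is the number of hits for $I$, then
\[\E\Big[\sum_Ie_I\Big]\le Nh\cdot2Lr/2^k=o(2^k).\]

Fix $g_k$ and $I$. Fix all letters of $w_k$ except those that occur in $I$ and are not scanned in a hit for $I$. At least $L-e_I$ letters remain free. During $I$, the gambler can read a free letter only at its position in $I$. So for each state at the start of $I$, the product of the probabilities assigned to the free letters sums to $1$ over their values. Summing over at most $2^m$ states shows that the gain $\Gamma_I$ on $I$ has expectation at most $2^{m+e_I}$. By Jensen's inequality, $\E[\log(1+\Gamma_I)\mid g_k]\le m+e_I+1$.

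A single step at most doubles the capital, so $\Phi\le2L+\sum_I\log(1+\Gamma_I)$. Hence $\E[\Phi]\le2L+(m+1)N/L+o(2^k)=o(2^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
There are countably many oblivious gamblers whose budgets satisfy $hm=o(n)$. List them as $G_1,G_2,\ldots$. Choose $k_1<k_2<\cdots$ so that, for $k\ge k_r$, the bounds of Lemma~\ref{lem:stage} for $G_1,\ldots,G_r$ with $r$ repetitions sum to at most $2^k$.

For $k<k_1$, let $r_k=1$ and choose the stage arbitrarily. For $k\in[k_r:k_{r+1}]$, let $r_k=r$, and choose $g_k$ and $w_k$ so that the values of $\Phi$ for $G_1,\ldots,G_r$ sum to at most $2^k$.

The part of stage $k$ before its body has length $O(2^k)$. So each $G_i$ has capital at most $2^{O(2^k)}$ throughout stage $k$. Every step $t$ of that stage satisfies $t\ge r_{k-1}2^{k-1}$, so the capital is at most $2^{o(t)}$ and $\liminf_t\ell_{G_i}(t)/t\ge1$. Even betting attains $1$. Lemma~\ref{lem:adaptive} completes the proof.
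\end{proof}

\section{Main Theorem}\label{sec:main}

Theorems~\ref{thm:ub} and~\ref{thm:lb} have complementary hypotheses. Combining them with~\eqref{eq:range} gives our main result.

\begin{theorem}\label{thm:main}
Let $p\in(0,1)$ be computable, let $R$ be $\mu_p$-Martin-L\"of random, and let $S=F(R)$. Let $(h,m)$ be a budget with $m=O(\log n)$ or $m=\Omega(\log n)$, and let $\rho_k=h(2^k)^2m(2^k)^2/2^k$. Then
\begin{align*}
\odim^{h,m}(S)&=\begin{cases}H/2&\text{if $\sum_k\exp(-c/\rho_k)=\infty$ for some $c>0$,}\\(1+p)H/2&\text{otherwise,}\end{cases}\\
\oDim^{h,m}(S)&=\begin{cases}H/2&\text{if $\sum_k\exp(-C\rho_k)<\infty$ for some $C>0$,}\\(1+p)H/2&\text{otherwise.}\end{cases}
\end{align*}
\end{theorem}

The first series condition holds when $\rho_k=\Omega(1/\log k)$ and fails when $\rho_k=o(1/\log k)$. The second holds when $\rho_k=\Omega(\log k)$ and fails when $\rho_k=o(\log k)$. This gives the table in the introduction. For example, with bounded memory and about $\sqrt n$ oblivious heads, one can match the adaptive dimension of $S$ but cannot improve at all on its finite-state strong dimension.

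The budget $(1,1)$, together with Lemma~\ref{lem:basic}, shows that both bounds in~\eqref{eq:cgl} are exact and that irrationality is unnecessary.

\begin{corollary}
For every computable $p\in(0,1)$ and every $\mu_p$-Martin-L\"of random $R$, the sequence $S=F(R)$ satisfies $\aDim^{(2)}_{\FS}(S)=H/2$ and
\[\odim^{\MH}_{\FS}(S)=\oDim^{\MH}_{\FS}(S)=\dim_{\FS}(S)=\Dim_{\FS}(S)=(1+p)H/2.\]
\end{corollary}

For the worst case, note that $\sum_{s<n}1/m(s)=O(n/m(n))$ when $m\asymp\log n$ or $m\asymp n^\theta$ with $0\le\theta<1$. Theorems~\ref{thm:sim} and~\ref{thm:hard} therefore match.

\begin{corollary}
Let $(h,m)$ be a budget with $m\asymp\log n$ or $m\asymp n^\theta$ for some $0\le\theta<1$. If $h=\Omega(n/m)$, then oblivious $(h,m)$-gamblers can simulate every adaptive finite-state gambler exactly. If $h=o(n/m)$, then $\odim^{h,m}(Y)-\aDim^{(2)}_{\FS}(Y)=1$ for the sequence $Y$ of Theorem~\ref{thm:hard}.
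\end{corollary}

The case of constant budgets also answers the question in~\cite{CGL} about the largest possible gap between $\odim^{\MH}_{\FS}$ and $\aDim^{(2)}_{\FS}$.

Our lower bounds never use the restriction that heads move forward by at most one position, so they also hold for oblivious heads that jump to arbitrary earlier positions. We have not determined the worst-case cost when $m$ is unbounded but $o(\log n)$, where the simulator cannot store a head position. Nor have we determined it for nearly linear $m$, where $\sum_{s<n}1/m(s)$ can exceed $n/m(n)$ by an unbounded factor.

\begin{thebibliography}{99}

\bibitem{AHLM07} K.~B. Athreya, J.~M. Hitchcock, J.~H. Lutz, and E.~Mayordomo. Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM Journal on Computing}, 37(3):671--705, 2007.

\bibitem{BM11} P.~Beame and W.~Machmouchi. Making branching programs oblivious requires superlogarithmic overhead. ECCC report TR10-104, revision 3, 2011.

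\bibitem{BC82} A.~Borodin and S.~Cook. A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM Journal on Computing}, 11(2):287--297, 1982.

\bibitem{Chung} K.~L. Chung. On the maximum partial sums of sequences of independent random variables. \emph{Transactions of the American Mathematical Society}, 64:205--233, 1948.

\bibitem{CGLL} J.~Cruz, S.~Glashausser, X.~Li, and N.~Lutz. Adaptive multi-head finite-state gamblers. arXiv:2603.16034, 2026.

\bibitem{CGL} J.~Cruz, S.~Glashausser, and N.~Lutz. One adaptive trailing head can outperform many oblivious trailing heads. arXiv:2606.00127, 2026.

\bibitem{DLLM04} J.~J. Dai, J.~I. Lathrop, J.~H. Lutz, and E.~Mayordomo. Finite-state dimension. \emph{Theoretical Computer Science}, 310:1--33, 2004.

\bibitem{DH10} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.

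\bibitem{Holzer} M.~Holzer. Multi-head finite automata: data-independent versus data-dependent computations. \emph{Theoretical Computer Science}, 286(1):97--116, 2002.

\bibitem{HLLL} X.~Huang, X.~Li, J.~H. Lutz, and N.~Lutz. Multi-head finite-state dimension. arXiv:2509.22912, 2025.

\bibitem{Janson} S.~Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures \& Algorithms}, 24(3):234--248, 2004.

\bibitem{Khas} R.~Z. Khas'minskii. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4:309--318, 1959.

\bibitem{Khinchin} A.~Khinchin. \"Uber einen Satz der Wahrscheinlichkeitsrechnung. \emph{Fundamenta Mathematicae}, 6:9--20, 1924.

\bibitem{KS64} S.~Kochen and C.~Stone. A note on the Borel--Cantelli lemma. \emph{Illinois Journal of Mathematics}, 8:248--251, 1964.

\bibitem{PF79} N.~Pippenger and M.~J. Fischer. Relations among complexity measures. \emph{Journal of the ACM}, 26(2):361--381, 1979.

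\end{thebibliography}

\end{document}
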